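\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Spectral bounds do not permit global acceleration of deterministic saddle search at polylogarithmic Morse index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated high-index saddle dynamics (A-HiSD) [Y.~Luo, X.~Zheng and L.~Zhang, arXiv:2310.04656] with exact eigenvectors converges near an index-$k$ saddle point at the rate $1-\Theta(1/\sqrt\kappa)$, where $\kappa$ is the condition number. For minimizers, Nesterov's method attains this rate globally, using only bounds on the Hessian spectrum. We show that this global theorem fails for saddle points, already at an index polylogarithmic in $\kappa$. Consider smooth energies whose Hessian everywhere has $k$ eigenvalues in $[-L,-\mu]$ and all others in $[\mu,L]$, with $\kappa=L/\mu$ large. If $k\ge C\log^3(\kappa\log(1/\varepsilon))$ and the dimension is at least $k+\kappa\log(1/\varepsilon)$, then every deterministic method needs $\Omega(\kappa\log(1/\varepsilon))$ queries in the worst case to reduce the error by a factor $\varepsilon\le1/2$. This holds even if each query returns all derivatives, and hence exact eigenvectors. No uniform bound on the Lipschitz constant of the Hessian is imposed. Quadratic energies of such an index need only $\sqrt\kappa$ gradients up to logarithmic factors. The proof rests on a new interpolation theorem: the values and gradients of $-\|y\|^2/2$ at any $m$ points, in any dimension, are matched in a larger space by a function with uniformly well-conditioned Hessian of index $O(\log^3m)$. An index of order $\log m$ is necessary for this.
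\end{abstract}

\section{Introduction}
The high-index saddle dynamics (HiSD) \cite{YZZ} computes a saddle point of prescribed Morse index $k$ by reversing the force along the $k$ lowest eigenvectors of the Hessian. Its discrete form converges locally at the rate $1-\Theta(1/\kappa)$, where $\kappa$ is the condition number \cite{LZCZ}. Luo, Zheng and Zhang \cite{LZZ} added heavy ball momentum \cite{Pol}, and proved that the resulting A-HiSD method improves the local rate to $1-\Theta(1/\sqrt\kappa)$ when the eigenvectors are exact. Local results have since been obtained for constrained problems and for inexact eigenvector updates \cite{DS}.

For minimization, local acceleration was followed by a much stronger result. If the Hessian spectrum lies in $[\mu,L]$ everywhere and $\kappa=L/\mu$, then Nesterov's method converges from every initial point at the rate $1-\Theta(1/\sqrt\kappa)$, however fast the Hessian varies \cite{Nes}. The spectral assumption of \cite{LZZ} is the exact analogue of this hypothesis at index $k$. It is therefore natural to ask whether Nesterov's theorem has an analogue too: can some method, perhaps quite different from A-HiSD, find an index-$k$ saddle point globally with about $\mathrm{poly}(k)\sqrt\kappa\log(1/\varepsilon)$ evaluations?

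The known bounds leave room for such a method. Su, Zhang and Zhao \cite{SZZ} proved that the spectral assumption alone allows global linear convergence with a first-order complexity of order $\kappa^2$ times a logarithm, for every index. Their exponential lower bound concerns queries confined to a bounded domain. Levitt and Ortner \cite{LO} exhibited global failures of particular saddle searching dynamics. Lower bounds of order $\kappa\log(1/\varepsilon)$ are known for indefinite linear systems and for minimax problems \cite{DEM,ZHZ}, but the hard instances are quadratics with many negative eigenvalues. A quadratic with $k\ge1$ negative eigenvalues is solved with $O(\sqrt\kappa\,(k\log\kappa+\log(1/\varepsilon)))$ gradients (Remark~\ref{rem:quad}). Thus no quadratic example can exclude acceleration when the index is small, which is the regime for which HiSD is designed.

In this paper we answer the question negatively for deterministic methods. Let a method make $N$ rounds of $P$ queries each, and let every query reveal the energy in a neighborhood of the queried point. If $\kappa\ge2C$, $k\ge C\log^3(3NP)$ and the dimension is at least $k+8NP$, then there is a smooth energy satisfying the spectral assumption on the whole space for which the output $x$ obeys
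\begin{equation}\label{intro}
\|x-x^*\|\ge\frac1{\sqrt2}\Big(1-\frac C\kappa\Big)^N\|x^{(0)}-x^*\|.
\end{equation}
Here $C$ is an absolute constant. So at an index of order $\log^3\kappa$, and over polynomially many rounds, no deterministic method can guarantee globally a better order than the unaccelerated local rate of HiSD. In particular, a dimension-free deterministic complexity bound $f(k)\kappa^\alpha$ with $\alpha<1$ forces $f(k)$ to grow at least exponentially in $k^{1/3}$. To our knowledge, this is the first lower bound that excludes acceleration at small index. It does not settle the case of fixed $k$ with $\kappa\to\infty$, nor that of unrestricted randomization, and it does not apply to guarantees that depend on the Lipschitz constant of the Hessian.

The main new ingredient is an interpolation theorem, which says that $m$ exact first-order observations of a concave quadratic are consistent with an index of only $O(\log^3m)$, at a constant cost in conditioning. We let the method run on a hard quadratic of large index, and afterwards construct an energy of small index that gives the same answers. The construction combines the dimension reduction idea of Johnson and Lindenstrauss \cite{JL} with log-sum-exp smoothing \cite{Nes05}, at a temperature governed by a Shepard-type regularized distance \cite{She}. The adaptive choice of the hard quadratic is the classical argument of Nemirovski and Yudin \cite{NY}.

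Section~\ref{sec:form} fixes the class of energies and the class of methods. Section~\ref{sec:int} proves the interpolation theorem and shows that its index bound is optimal up to the power of the logarithm. Section~\ref{sec:low} proves \eqref{intro} and its consequences. Section~\ref{sec:con} discusses what remains open.

\section{Formulation of the problem}\label{sec:form}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $S[h]:=h^\top Sh$ for a symmetric matrix $S$. The index of $S$ is the number of its negative eigenvalues. Logarithms are natural. We will use the following elementary fact.
\begin{itemize}
\item[(F)] If the symmetric matrix $S$ has singular values in $[a,b]$ and the square matrix $Q$ has singular values in $[q_1,q_2]$, with $a,q_1>0$, then $Q^\top SQ$ has singular values in $[aq_1^2,bq_2^2]$ and the same index as $S$.
\end{itemize}

\subsection{Review of A-HiSD}
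For an energy $E:\R^d\to\R$, the A-HiSD iteration with exact eigenvectors is
\begin{equation}\label{ahisd}
x^{(t+1)}=x^{(t)}-\beta\Big(I-2\sum_{i=1}^kv_i^{(t)}{v_i^{(t)}}^\top\Big)\nabla E(x^{(t)})+\gamma\,(x^{(t)}-x^{(t-1)}),
\end{equation}
where $v_1^{(t)},\dots,v_k^{(t)}$ are orthonormal eigenvectors for the $k$ lowest eigenvalues of $\nabla^2E(x^{(t)})$. The analysis in \cite{LZZ} assumes that, on a ball around the saddle point, the Hessian is $M$-Lipschitz and satisfies the spectral condition below. It gives the rate $1-1/(\sqrt\kappa+1)$ within a radius of order at most $\mu/(\sqrt k\,\kappa^2M)$. We impose the spectral condition everywhere.

\begin{assumption}\label{asm}
$E\in C^\infty(\R^d)$, and for every $x\in\R^d$ the Hessian $\nabla^2E(x)$ has $k$ eigenvalues in $[-L,-\mu]$ and $d-k$ eigenvalues in $[\mu,L]$. Here $0<\mu<L$ and $\kappa:=L/\mu$.
\end{assumption}

By Hadamard's global inverse theorem, $\nabla E$ is then a diffeomorphism of $\R^d$; see \cite[Lemma 2.1]{SZZ}. Hence $E$ has exactly one critical point $x^*$, and its index is $k$. The hypotheses of \cite{LZZ} on $E$ hold on every ball centered at $x^*$, with some finite $M$.

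\subsection{Local methods}
\begin{definition}
A \emph{deterministic local method of width $P$} proceeds in rounds $t=1,2,\dots$. In each round it selects $P$ points of $\R^d$ as an arbitrary function of all previous answers. For each selected point it receives the germ of $E$ at that point. Its \emph{outputs after $N$ rounds} are the points that it selects in round $N+1$. The method may depend on $d,k,\mu,L$, the initial point $x^{(0)}$ and the distance $\|x^{(0)}-x^*\|$.
\end{definition}

A germ determines all derivatives at the point. The definition therefore covers \eqref{ahisd} with any adaptive choice of $\beta$ and $\gamma$, as well as Nesterov-type, Anderson, Newton and quasi-Newton schemes. With $P>1$ it covers block eigensolvers based on gradient differences, and path methods with many images. Memory and arithmetic are not restricted.

\section{Interpolation with a small Morse index}\label{sec:int}
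This section is devoted to the following result.

\begin{theorem}\label{thm:int}
There are absolute constants $C_0,\Lambda\ge1$ with the following property. Let $y_1,\dots,y_m\in\R^n$ be distinct, $m\ge2$, and let $k\ge C_0\log^3m$. Then there is $G\in C^\infty(\R^n\times\R^n\times\R^k)$ such that
\begin{enumerate}
\item[(i)] at every point, $\nabla^2G$ has index $k$ and singular values in $[1/\Lambda,\Lambda]$;
\item[(ii)] $G(y_i,0,0)=-\frac12\|y_i\|^2$ and $\nabla G(y_i,0,0)=(-y_i,0,0)$ for $1\le i\le m$.
\end{enumerate}
\end{theorem}

Neither $n$ nor the separation of the points enters the bounds. It is essential that the gradients in (ii) have no component along the added coordinates, since a method would otherwise discover them. We need two known results.

\begin{lemma}[{Matrix deviation inequality \cite[Theorem 9.1.1]{Ver}}]\label{lem:dev}
Let $\Gamma\in\R^{k\times n}$ and $g\in\R^n$ have independent standard Gaussian entries. For every bounded set $\mathcal K\subset\R^n$,
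\[
\mathbb E\sup_{v\in\mathcal K}\big|\,\|\Gamma v\|-\sqrt k\,\|v\|\,\big|\le C_1\,\mathbb E\sup_{v\in\mathcal K}|g^\top v|,
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{lemma}[Douglas \cite{Dou}]\label{lem:dou}
If real matrices $V,W$ satisfy $VV^\top\preceq2WW^\top$, then $V=WK$ for some matrix $K$ with $\|K\|\le\sqrt2$.
\end{lemma}

We first interpolate the \emph{convex} quadratic $\frac12\|y\|^2$ by an almost convex function $\varphi(y,w)$ of a special kind. At each point, the curvature created by a displacement of one variable can be almost cancelled by a comparable displacement of the other. This is possible, although $w$ has only $k$ components, because $\varphi$ is appreciably curved in only a few directions at each point.

\begin{lemma}\label{lem:phi}
Let $\sigma=10^{-3}$. Under the hypotheses of Theorem~\ref{thm:int}, with $C_0$ large enough, there are $A\in\R^{k\times n}$ and $\varphi\in C^\infty(\R^n\times\R^k)$ such that
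\begin{equation}\label{jet}
\varphi(y_i,0)=\tfrac12\|y_i\|^2,\qquad\nabla\varphi(y_i,0)=(y_i,Ay_i),\qquad1\le i\le m.
\end{equation}
Moreover, at every point the Hessian $S=\nabla^2\varphi$ satisfies:
\begin{enumerate}
\item[(a)] $-\sigma I\preceq S\preceq6I$;
\item[(b)] there is $K_1\in\R^{n\times k}$ with $\|K_1\|\le\sqrt2$ and $S[(K_1c,c)]\le\sigma\|c\|^2$ for all $c\in\R^k$;
\item[(c)] there is $K_2\in\R^{k\times n}$ with $\|K_2\|\le\sqrt2$ and $S[(a,K_2a)]\le\sigma\|a\|^2$ for all $a\in\R^n$.
\end{enumerate}
The matrices $K_1,K_2$ may depend on the point.
\end{lemma}

\begin{proof}
Set
\[
s=\lceil\log m\rceil\le2\log m,\qquad B=300s^2/\sigma,\qquad\delta=\sqrt{\sigma/8}.
\]

\emph{Step 1: the matrix $A$.} Let $\mathcal K$ be the convex hull of the unit vectors $(y_i-y_j)/\|y_i-y_j\|$, $i\ne j$. It is symmetric about the origin and has at most $m^2$ vertices, so $\mathbb E\sup_{v\in\mathcal K}|g^\top v|\le2\sqrt s$. By Lemma~\ref{lem:dev}, some realization $A$ of $\Gamma/\sqrt k$ satisfies
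\begin{equation}\label{A}
\big|\,\|Av\|-\|v\|\,\big|\le2C_1\sqrt{s/k}\le\frac{\delta}{\sqrt{140B}}\qquad\text{for all }v\in\mathcal K.
\end{equation}
The second inequality holds once $k$ exceeds an absolute multiple of $s^3$, and this fixes $C_0$. Put $g_i=(y_i,Ay_i)\in\R^{n+k}$. The right-hand side of \eqref{A} is less than $\sqrt2-1$, so
\begin{equation}\label{gdiff}
\|g_i-g_j\|^2\le3\|y_i-y_j\|^2.
\end{equation}
Define distinct points $\xi_i$ and affine functions $\ell_i$ on $\R^{n+k}$ by
\[
\xi_i=(y_i,0)-\tfrac16g_i,\qquad\ell_i(\xi)=g_i^\top\xi-\tfrac12\|y_i\|^2+\tfrac1{12}\|g_i\|^2.
\]
Expanding and using \eqref{gdiff}, we obtain
\begin{equation}\label{gap}
\ell_j(\xi_j)-\ell_i(\xi_j)=\tfrac12\|y_i-y_j\|^2-\tfrac1{12}\|g_i-g_j\|^2\ge\tfrac14\|y_i-y_j\|^2.
\end{equation}

\emph{Step 2: a soft maximum with variable temperature.} For $\xi\notin\{\xi_1,\dots,\xi_m\}$ let
\[
r=\min_i\|\xi-\xi_i\|,\qquad D(\xi)=\Big(\sum_{i=1}^m\|\xi-\xi_i\|^{-2s}\Big)^{-1/s},\qquad T(\xi)=D(\xi)/B.
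\]
Since $m^{1/s}\le e$, we have $r^2/e\le D\le r^2$. The functions $f_i=\log\|\xi-\xi_i\|^2$ satisfy $\|\nabla f_i\|\le2/r$ and $\|\nabla^2f_i\|\le2/r^2$. With the probability weights $\omega_i\propto e^{-sf_i}$,
\[
\nabla\log D=\mathbb E_\omega\nabla f_i,\qquad\nabla^2\log D=\mathbb E_\omega\nabla^2f_i-s\operatorname{Cov}_\omega(\nabla f_i).
\]
It follows that $\|\nabla D\|^2\le4D$ and $\|\nabla^2D\|\le2+4s+4\le10s$. Therefore
\begin{equation}\label{T}
r^2\le eBT,\qquad\|\nabla T\|^2\le4T/B,\qquad\|\nabla^2T\|\le10s/B.
\end{equation}
Define
\[
\psi(\xi)=T\log\sum_{i=1}^me^{\ell_i(\xi)/T},\qquad\pi_i=\frac{e^{\ell_i(\xi)/T}}{\sum_le^{\ell_l(\xi)/T}},\qquad\mathcal E=-\sum_{i=1}^m\pi_i\log\pi_i\in[0,s].
\]
Near $\xi_j$, the differences $\ell_j-\ell_i$ with $i\ne j$ are bounded below by a positive constant, by \eqref{gap}. Also $T$ is comparable to $\|\xi-\xi_j\|^2$, and each derivative of $T$ and of $1/T$ is bounded by a power of $1/\|\xi-\xi_j\|$. Hence
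\[
\psi-\ell_j=T\log\Big(1+\sum_{i\ne j}e^{-(\ell_j-\ell_i)/T}\Big)
\]
vanishes to infinite order at $\xi_j$, together with all its derivatives. So $\psi$ extends to a $C^\infty$ function on $\R^{n+k}$ with
\begin{equation}\label{psijet}
\psi(\xi_j)=\tfrac12\|y_j\|^2-\tfrac1{12}\|g_j\|^2,\qquad\nabla\psi(\xi_j)=g_j,\qquad\nabla^2\psi(\xi_j)=0.
\end{equation}

\emph{Step 3: the Hessian of $\psi$.} Fix $\xi\notin\{\xi_1,\dots,\xi_m\}$, and let $\xi_j$ be a nearest point to it. If $T$ is treated as an independent variable, the soft maximum has $T$-derivative $\mathcal E$, and its second derivative in the direction $(h,\tau)$ is $T^{-1}\operatorname{Var}_\pi(g_i^\top h-\tau\ell_i/T)$. The difference $\ell_i/T-\log\pi_i$ does not depend on $i$, so the chain rule gives
\begin{equation}\label{hess}
\nabla^2\psi[h]=\frac1T\operatorname{Var}_\pi\Big(g_i^\top h-(\nabla T^\top h)\log\pi_i\Big)+\mathcal E\,\nabla^2T[h].
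\end{equation}
For $t\ge0$, the indices with $-\log\pi_i>s+t$ have total weight at most $me^{-s-t}\le e^{-t}$. Hence $\sum_i\pi_i\log^2\pi_i\le s^2+2s+2\le5s^2$. We bound the variance in \eqref{hess} by the second moment about $g_j^\top h$ and apply \eqref{T}. Since $10s^2/B=\sigma/30$ and $(40s^2+10s^2)/B=\sigma/6$, this yields, for $h=(a,c)\in\R^n\times\R^k$,
\begin{equation}\label{two}
-\frac\sigma{30}\|h\|^2\le\nabla^2\psi[h]\le2\|Ua+Vc\|^2+\frac\sigma6\|h\|^2.
\end{equation}
Here $U\in\R^{m\times n}$ has rows $\sqrt{\pi_i/T}\,(y_i-y_j)^\top$, and $V=UA^\top$.

We next bound the Frobenius norm of $U$. By \eqref{gdiff} and \eqref{gap},
\[
\ell_j(\xi)-\ell_i(\xi)\ge\tfrac14\|y_i-y_j\|^2-\sqrt3\,r\,\|y_i-y_j\|\ge\tfrac18\|y_i-y_j\|^2-6r^2.
\]
On the other hand, $\ell_j\le\psi=\sum_i\pi_i\ell_i+T\mathcal E$, so $\sum_i\pi_i(\ell_j-\ell_i)\le Ts$. Together with \eqref{T}, these inequalities give
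\begin{equation}\label{trace}
\sum_{i=1}^m\frac{\pi_i}T\|y_i-y_j\|^2\le48eB+8s\le140B.
\end{equation}

\emph{Step 4: cancellation of curvature.} Let $p\in\R^m$. The vector $U^\top p$ is a linear combination of the unit vectors that generate $\mathcal K$. By \eqref{trace} and the Cauchy--Schwarz inequality, the absolute values of the coefficients sum to at most $\sqrt{140B}\,\|p\|$. Thus $U^\top p\in\sqrt{140B}\,\|p\|\,\mathcal K$. Since $V^\top p=AU^\top p$, \eqref{A} implies
\[
\big|\,\|V^\top p\|-\|U^\top p\|\,\big|\le\delta\|p\|.
\]
Consequently
\[
VV^\top\preceq2(UU^\top+\delta^2I),\qquad UU^\top\preceq2(VV^\top+\delta^2I).
\]
Apply Lemma~\ref{lem:dou} to the first inequality with $W=[\,U\ \ \delta I\,]$. We get $V=-UK_1+\delta K_1'$ with $\|K_1\|,\|K_1'\|\le\sqrt2$. Then \eqref{two} gives
\[
\nabla^2\psi[(K_1c,c)]\le4\delta^2\|c\|^2+\frac\sigma6\cdot3\|c\|^2=\sigma\|c\|^2.
\]
So $\nabla^2\psi$ has property (b). The second inequality gives (c) in the same way. At the points $\xi_j$, both properties and the lower bound in \eqref{two} follow from \eqref{psijet}.

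\emph{Step 5: bounding the Hessian from above.} Take the Moreau envelope
\[
\varphi(x)=\min_{\xi\in\R^{n+k}}\big\{\psi(\xi)+3\|x-\xi\|^2\big\}.
\]
By \eqref{two}, the objective is strongly convex in $\xi$. Its minimizer $\xi(x)$ is the unique solution of $\nabla\psi(\xi)=6(x-\xi)$, and it is smooth by the implicit function theorem. Moreover,
\[
\nabla\varphi(x)=\nabla\psi(\xi(x)),\qquad\nabla^2\varphi(x)=S_0(I+S_0/6)^{-1},\qquad S_0:=\nabla^2\psi(\xi(x)).
\]
For $\lambda\ge-\sigma/30$ we have $-\sigma\le\lambda/(1+\lambda/6)\le\min\{\lambda,6\}$. This proves (a). It also shows that $\nabla^2\varphi(x)\preceq S_0$, so (b) and (c) are inherited from $\psi$. Finally, \eqref{psijet} shows that $\xi(x)=\xi_i$ for $x=(y_i,0)$, and \eqref{jet} follows.
\end{proof}

We now subtract one copy of $\varphi$ to create the concave data, and add a second copy to cancel the $w$-gradient of the first.

\begin{proof}[Proof of Theorem~\ref{thm:int}]
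For $(u,v,w)\in\R^n\times\R^n\times\R^k$ define
\[
G_0(u,v,w)=\frac1{200}\|u\|^2+\frac12\|v\|^2-\frac1{50}\|w\|^2+\varphi(u,w)-3\varphi(v,w/3).
\]
By \eqref{jet},
\begin{equation}\label{G0}
G_0(y_i,y_i,0)=-\frac{0.99}2\|y_i\|^2,\qquad\nabla G_0(y_i,y_i,0)=(1.01\,y_i,\,-2y_i,\,0).
\end{equation}
Fix any point $(u,v,w)$, and let $S_1=\nabla^2\varphi(u,w)$ and $S_2=\nabla^2\varphi(v,w/3)$. For $h=(a,b,c)$,
\[
\nabla^2G_0[h]=0.01\|a\|^2+\|b\|^2-0.04\|c\|^2+S_1[(a,c)]-3S_2[(b,c/3)].
\]
Property (a) gives $\|\nabla^2G_0\|\le1+6+18=25$.

Let $K_1$ be given by (b) for $S_1$. On the $k$-dimensional subspace of vectors $h=(K_1c,0,c)$ we have $\|h\|^2\le3\|c\|^2$. Using (a) for $S_2$,
\[
\nabla^2G_0[h]\le(0.02-0.04+\sigma+\sigma/3)\|c\|^2\le-0.006\|h\|^2.
\]
Let $K_2$ be given by (c) for $S_2$. On the $2n$-dimensional subspace of vectors $h=(a,b,3K_2b)$ we have $\|3K_2b\|^2\le18\|b\|^2$. Using (a) for $S_1$,
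\[
\nabla^2G_0[h]\ge(0.01-\sigma)\|a\|^2+(1-0.72-18\sigma-3\sigma)\|b\|^2\ge0.009\|h\|^2.
\]
By the Courant--Fischer theorem, $\nabla^2G_0$ has index exactly $k$ and singular values in $[0.006,25]$.

Finally set
\[
G(y,z,w)=\frac1{0.99}\,G_0(y+2z,\;y+1.01z,\;w).
\]
The change of variables is invertible, and its singular values are absolute constants. So (i) follows from (F). By \eqref{G0}, the value at $(y_i,0,0)$ is $-\frac12\|y_i\|^2$, the $y$-gradient is $(1.01-2)y_i/0.99=-y_i$, the $z$-gradient is $(2.02-2.02)y_i/0.99=0$, and the $w$-gradient is $0$. This proves (ii).
\end{proof}

The index in Theorem~\ref{thm:int} cannot be reduced below order $\log m$.

\begin{proposition}\label{prop:sharp}
For all $k\ge0$ and $\Lambda\ge1$ there is a set of at most $(12\sqrt\Lambda)^{k+1}+1$ points of $\R^{k+1}$ for which no $C^2$ function satisfies (i) and (ii) of Theorem~\ref{thm:int}, whatever the number of added coordinates.
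\end{proposition}

\begin{proof}
Take the origin together with an $\eta$-net of the unit sphere, where $\eta=1/(4\sqrt\Lambda)$. The net can be chosen with at most $(3/\eta)^{k+1}$ points. If $G$ existed, Taylor's formula would give
\[
G(y,0)\le-\tfrac12+\eta+\tfrac12\Lambda\eta^2<0=G(0,0)\qquad\text{for }\|y\|=1.
\]
Then $G(\cdot,0)$ would attain its maximum over the unit ball at an interior point. There $\nabla^2G$ would be negative semidefinite on a $(k+1)$-dimensional subspace, contradicting (i).
\end{proof}

\section{Global lower bound for saddle search}\label{sec:low}
Let $\mathcal O$ be the set of symmetric $d\times d$ matrices with $k$ eigenvalues in $(-L,-\mu)$ and $d-k$ eigenvalues in $(\mu,L)$. This set is open. It is also connected, being a continuous image of $SO(d)\times(-L,-\mu)^k\times(\mu,L)^{d-k}$.

We first show that the Hessian can be reset near a point without changing the value or the gradient there. The device of varying a quadratic form slowly in the logarithm of the radius also appears in \cite[Example 2.9]{SZZ}.

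\begin{lemma}\label{lem:reset}
Let $f\in C^\infty(\R^d)$ satisfy $\nabla^2f\in\mathcal O$ everywhere, let $H_0\in\mathcal O$, and let $\mathcal B$ be an open ball centered at $\bar x$. There is $\tilde f\in C^\infty(\R^d)$ with $\nabla^2\tilde f\in\mathcal O$ everywhere, $\tilde f=f$ outside $\mathcal B$, and
\[
\tilde f(\bar x+h)=f(\bar x)+\nabla f(\bar x)^\top h+\tfrac12H_0[h]\qquad\text{for all sufficiently small }h.
\]
\end{lemma}

\begin{proof}
Let $H_1=\nabla^2f(\bar x)$, and let $f_3(h)$ be the remainder of the second-order Taylor expansion at $\bar x$. Take a smooth cutoff $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Subtract $\chi(\|h\|/r)f_3(h)$ from $f(\bar x+h)$. On $\|h\|\le r$ the new Hessian is $H_1+O(r)$. Fix $r$ so small that this lies in $\mathcal O$ and that the ball of radius $r$ lies in $\mathcal B$. The new function is quadratic on $\|h\|\le r/2$.

Choose a smooth path $H:\R\to\mathcal O$ with $H(\theta)=H_1$ for $\theta\le0$ and $H(\theta)=H_0$ for $\theta\ge1$. On $\|h\|<r/2$ replace the term $\frac12H_1[h]$ by $\frac12H(\theta(h))[h]$, where
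\[
\theta(h)=\eta\log\frac r{4\|h\|},\qquad0<\eta<1.
\]
This term equals $\frac12H_1[h]$ for $\|h\|\ge r/4$ and $\frac12H_0[h]$ near $h=0$, so the result is smooth. Since $\|\nabla\theta\|=\eta/\|h\|$ and $\|\nabla^2\theta\|=\eta/\|h\|^2$, its Hessian is $H(\theta(h))+O(\eta)$, uniformly in $h$. The image of the path is a compact subset of the open set $\mathcal O$, so a small $\eta$ completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. Let $N,P\ge1$ be integers, and suppose that
\[
\kappa\ge2C,\qquad k\ge C\log^3(3NP),\qquad d\ge k+8NP.
\]
Fix $x^{(0)}\in\R^d$, $R>0$ and $H_0\in\mathcal O$. For every deterministic local method of width $P$ there is an energy $E$ satisfying Assumption~\ref{asm}, with $\|x^{(0)}-x^*\|=R$, such that every point $x$ selected in rounds $1,\dots,N+1$ satisfies
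\begin{equation}\label{main}
\|x-x^*\|\ge\frac R{\sqrt2}\Big(1-\frac C\kappa\Big)^N.
\end{equation}
Moreover, $\nabla^2E=H_0$ near $x^*$ and near each of these points.
\end{theorem}

In particular, it does not help the method to know the Hessian at the saddle point in advance.

\begin{proof}
Take $C=\max\{C_0,8\Lambda^2\}$, with $C_0,\Lambda$ from Theorem~\ref{thm:int}. After a translation we may assume that $x^{(0)}=0$. Put
\[
n=N+1,\qquad\mu'=2\Lambda\mu,\qquad L'=\frac L{2\Lambda},\qquad a=\frac{L'+\mu'}2,\qquad\rho=\frac{L'-\mu'}{L'+\mu'}.
\]
Then $1>\rho\ge1-2\mu'/L'\ge1-C/\kappa>0$.

\emph{Step 1: a quadratic of large index.} Let $J\in\R^{2n\times2n}$ be the symmetric tridiagonal matrix with zero diagonal, $J_{j,j+1}=a$ for odd $j$, and $J_{j,j+1}=\rho a$ for even $j$. It is the sum of $a$ times a permutation matrix and a matrix of norm at most $\rho a$. Its singular values therefore lie in $[a-\rho a,a+\rho a]=[\mu',L']$. Conjugation by $\operatorname{diag}((-1)^j)$ maps $J$ to $-J$, so $J$ has index $n$.

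For a matrix $Q=[u_1,\dots,u_{2n}]\in\R^{d\times2n}$ with orthonormal columns, to be chosen below, define
\[
H=QJQ^\top+L'(I-QQ^\top),\qquad q(x)=\tfrac12H[x]-ab\,u_1^\top x,\qquad b=R\Big(\sum_{j=0}^{n-1}\rho^{2j}\Big)^{-1/2}.
\]
Direct substitution shows that the critical point of $q$ is
\begin{equation}\label{xstar}
x^*=b\sum_{j=1}^n(-\rho)^{j-1}u_{2j},\qquad\|x^*\|=R.
\end{equation}

\emph{Step 2: the answers given to the method.} We answer a query at $x$ with the germ of
\begin{equation}\label{germ}
x+h\ \longmapsto\ q(x)+\nabla q(x)^\top h+\tfrac12H_0[h].
\end{equation}
The columns of $Q$ are chosen during the run. Once the method has selected the points of round $t\le N+1$, choose a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to all points selected so far. After round $N+1$, choose the remaining columns orthogonal to the earlier ones and to all selected points. This is possible because $2n+nP\le d$.

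A point $x$ of round $t$ is orthogonal to $u_j$ for every $j\ge t$. Since $J$ is tridiagonal, $q(x)$ and $\nabla q(x)$ depend on $Q$ only through $u_1,\dots,u_t$. Hence \eqref{germ} is determined at the time when it must be returned.

Let $\mathcal S$ be the set of points selected in rounds $1,\dots,N+1$, and let $l=\lfloor N/2\rfloor$. Each $x\in\mathcal S$ is orthogonal to $u_{2j}$ for $j>l$. Since $n-l\ge n/2$ and the terms $\rho^{2j}$ decrease, \eqref{xstar} gives
\[
\|x-x^*\|^2\ge b^2\rho^{2l}\sum_{j=0}^{n-l-1}\rho^{2j}\ge\tfrac12\rho^NR^2.
\]
As $\rho^{1/2}\ge\rho\ge1-C/\kappa$, this implies \eqref{main}. It remains to construct an energy of index $k$ whose germ is \eqref{germ} at every point of $\mathcal S\cup\{x^*\}$.

\emph{Step 3: reduction of the index.} Let $X$ be the span of $\mathcal S$ and the columns of $Q$. Let $X_-\subset X$ be the $n$-dimensional negative spectral subspace of $H$. We have
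\[
\dim X+n+k\le(N+1)(P+3)+k\le8NP+k\le d.
\]
Hence $X^\perp$ contains mutually orthogonal subspaces $Z$ and $W$ of dimensions $n$ and $k$. On them $H$ acts as $L'I$. Let $X_+$ be the orthogonal complement of $X_-\oplus Z\oplus W$. It is invariant under $H$, and the spectrum of $H$ on it lies in $[\mu',L']$.

Decompose $x-x^*=h_++h_-+h_Z+h_W$ accordingly, and identify $X_-,Z,W$ with $\R^n,\R^n,\R^k$ by orthonormal bases. Let $\Sigma$ be the positive square root of $-H|_{X_-}$. As $x$ ranges over $\mathcal S\cup\{x^*\}$, the vector $\Sigma h_-$ takes at most $(N+1)P+1\le3NP$ values. Add arbitrary points if necessary, so that there are exactly $m=3NP$ distinct ones. Let $G$ be the function that Theorem~\ref{thm:int} provides for these points, and set
\[
E_1(x)=q(x^*)+\tfrac12H[h_+]+G\big(\Sigma h_-,\ \sqrt{L'}\,h_Z,\ \sqrt{L'}\,h_W\big).
\]
The linear map applied to $(h_-,h_Z,h_W)$ has singular values in $[\sqrt{\mu'},\sqrt{L'}]$. By (F), $\nabla^2E_1$ everywhere has index $k$ and singular values in $[\mu'/\Lambda,\Lambda L']=[2\mu,L/2]$. In particular $\nabla^2E_1\in\mathcal O$.

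For $x\in\mathcal S\cup\{x^*\}$ we have $x-x^*\in X$, so $h_Z=h_W=0$. Theorem~\ref{thm:int}(ii) then gives
\[
E_1(x)=q(x^*)+\tfrac12H[h_+]-\tfrac12\|\Sigma h_-\|^2=q(x),\qquad\nabla E_1(x)=Hh_+-\Sigma^2h_-=\nabla q(x).
\]

\emph{Step 4: matching the germs.} Apply Lemma~\ref{lem:reset} successively in disjoint balls centered at the finitely many points of $\mathcal S\cup\{x^*\}$, starting from $E_1$. The resulting energy $E$ satisfies Assumption~\ref{asm} and has the germ \eqref{germ} at each of these points. In particular $\nabla E(x^*)=0$, so $x^*$ is its saddle point. The method is deterministic, so by induction on the round it selects the same points on $E$ as in Step~2. This completes the proof.
\end{proof}

\begin{corollary}\label{cor:eps}
Let $0<\varepsilon\le1/2$ and $\kappa\ge12C$, and suppose that
\[
k\ge C\log^3\big(P\kappa\log(1/\varepsilon)\big),\qquad d\ge k+P\kappa\log(1/\varepsilon).
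\]
Suppose that, for every energy satisfying Assumption~\ref{asm}, a deterministic local method of width $P$ has an output $x$ after $N$ rounds with $\|x-x^*\|\le\varepsilon\|x^{(0)}-x^*\|$. Then
\[
N>\frac{\kappa\log(1/\varepsilon)}{8C}.
\]
\end{corollary}

\begin{proof}
Let $N_0=\lfloor\kappa\log(1/\varepsilon)/(8C)\rfloor\ge1$. The hypotheses of Theorem~\ref{thm:main} hold with $N_0$ rounds. Since $C/\kappa\le1/2$,
\[
2^{-1/2}(1-C/\kappa)^{N_0}\ge\varepsilon^{1/2}e^{-2CN_0/\kappa}\ge\varepsilon^{3/4}>\varepsilon.
\]
On the energy given by that theorem, no point of rounds $1,\dots,N_0+1$ is accurate enough. Hence $N\ge N_0+1$.
\end{proof}

\begin{corollary}\label{cor:poly}
Let $\alpha<1$. Suppose that for all $d,k,\mu,L$ some deterministic local method halves the distance to the saddle point of every energy satisfying Assumption~\ref{asm} with at most $f(k)\kappa^\alpha$ queries. Then, for all sufficiently large $k$,
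\[
f(k)\ge\frac{\log2}{8C}\exp\Big((1-\alpha)(k/C)^{1/3}\Big).
\]
In particular, no dimension-free deterministic bound of the form $\mathrm{poly}(k,\log\kappa)\sqrt\kappa$ is possible.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:eps} with $P=1$, $\varepsilon=1/2$, $\kappa=\exp((k/C)^{1/3})$ and $d$ large. For the last assertion, absorb the powers of $\log\kappa$ by taking $\alpha=3/4$.
\end{proof}

\begin{remark}\label{rem:quad}
The obstruction is nonlinear. Let $E$ be a quadratic satisfying Assumption~\ref{asm}, with $\kappa\ge2$ and negative eigenvalues $\lambda_1,\dots,\lambda_k$, $k\ge1$. Multiply $\prod_{i\le k}(1-\lambda/\lambda_i)$ by the Chebyshev polynomial of degree $t$ for $[\mu,L]$, normalized to equal $1$ at $\lambda=0$. The product is bounded by $2(1+\kappa)^ke^{-t/\sqrt\kappa}$ on the spectrum. So the minimal residual method reduces the error by a factor $\varepsilon$ with $O(\sqrt\kappa\,(k\log\kappa+\log(1/\varepsilon)))$ gradients. For fixed $\varepsilon$ and $k$ a suitable multiple of $\log^3\kappa$, quadratic energies thus cost $O(\sqrt\kappa\log^4\kappa)$ queries and general energies cost $\Omega(\kappa)$. In smooth strongly convex minimization, by contrast, quadratics already attain the worst-case order \cite{Nes,NY}.
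\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is consistent with \cite{LZZ}. On each hard energy, A-HiSD converges at the accelerated rate from a sufficiently small neighborhood of $x^*$. The constant $M$ of that energy is finite, but it depends on the method and we do not bound it. The theorem shows that some dependence on the variation of the Hessian is unavoidable in a deterministic accelerated guarantee that is dimension-free and polynomial in $k$.
\end{remark}

\begin{remark}
A method of width $P$ that uses at most $\nu$ random bits in total is simulated by a deterministic method of width $2^\nu P$, which runs all seeds at once. Theorem~\ref{thm:main} with this width gives one energy on which every seed fails. For $\nu=O(\log(3NP))$, the required index is still $O(\log^3(3NP))$.
\end{remark}

\section{Concluding remarks}\label{sec:con}
We have shown that the local acceleration of A-HiSD has no deterministic global counterpart with polynomial dependence on the index under spectral assumptions alone. An index of order $\log^3\kappa$ already forces $\Omega(\kappa)$ queries to halve the error, even with exact eigenvectors and polynomially many parallel evaluations per round. The reason is that a small unstable subspace, which moves from point to point, can imitate a large one on a finite set of observations. The absolute constants in the construction are large and have not been optimized.

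Several questions remain. Theorem~\ref{thm:int} and Proposition~\ref{prop:sharp} leave a gap between $\log m$ and $\log^3m$. For a fixed index, and in particular for transition states, our results do not decide whether a bound $f(k)\sqrt\kappa\log(1/\varepsilon)$ holds with a rapidly growing $f$. The hard energy is built after the queries are known, so the argument does not cover unrestricted randomization. Finally, at polylogarithmic index the optimal exponent of $\kappa$ for deterministic methods now lies between $1$, by Corollary~\ref{cor:eps}, and $2$, by \cite{SZZ}.

\end{document}
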